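# A Graph Spectral Threshold for Discovering a Moving Source under False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source performs a random walk on a sensor network, every sensor reports a $p$-value at every instance, and the vertex-time pairs occupied by the source are to be identified with false discovery rate (FDR) control. We determine how strong the source must be. In Gaussian noise there is a critical signal-to-noise ratio $\mu_c^2$. Below it, no procedure finds a non-vanishing fraction of these pairs at any marginal FDR less than one. Above it, an online graph filter does so at every level, and it controls the FDR in finite samples even if its model is wrong. For any networks whose balls of radius $r$ contain $O(r^D)$ vertices on average, with $D\ge2$, we prove
$$\ln(1+1/\sigma)\le\mu_c^2\le\tfrac D2\ln(1+1/\sigma),$$
where $\sigma$ is an explicit spectral quantity of the graph shift operator. No homogeneity of the network is assumed, and the factor $D/2$ is optimal. The threshold is thus located within 1.8 dB in three dimensions, and it is zero for networks of quadratic growth. In contrast, rules that set their thresholds through a signal of fixed bandwidth fail on large networks at every signal-to-noise ratio.

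## I. Introduction

Spatial inference in sensor networks is commonly posed as a multiple hypothesis testing (MHT) problem, with one hypothesis per sensor and instance. Many methods improve on the Benjamini–Hochberg (BH) procedure [2] by using structure among the hypotheses [3]–[7]. Jian, Gölz, Ji, Tay and Zoubir [1] brought graph signal processing to this problem. They parameterize the $p$-value distributions by a bandlimited signal on the joint vertex-time domain, and prove asymptotic FDR control for a fixed graph and bandwidth.

The motivating application in [1] is the detection of transmitters that perform random walks. Such a trajectory has new degrees of freedom at every instance, so it lies outside that theory. This leaves a basic question open. *How weak can a moving source be and still be discovered, and which property of the graph decides this?*

Earlier work on moving sources mostly tests whether a source is present at all. Arias-Castro et al. [8] treat lattices and trees. For general graphs, Agaskar and Lu [9] bound the error exponent and guarantee strong performance once the signal-to-noise ratio (SNR) exceeds twice the entropy rate of the walk. Kim and Lamacraft [10] study recovery of the trajectory on the line and on trees by methods of statistical physics.

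The likelihood ratio of the problem is the partition function of a directed polymer. On $\mathbb Z^D$, the second moment criterion [11], the link between free energy and localization [12], and the absence of a transition for $D\le2$ [13], [14] are classical. The closest results to ours are those of Junk and Lacoin [15]. For walks with independent, identically distributed increments on $\mathbb Z^D$, they show that the critical point vanishes exactly when the second moment critical point does. For the simple walk, they identify $1+2/D$ as the critical moment exponent. We borrow their idea of searching for rare short stretches with a very large local likelihood ratio.

Much less is known without translation invariance. Cosco, Seroussi and Zeitouni [16] obtain a nonzero free energy at all temperatures under uniform heat kernel bounds with spectral dimension below two. They leave dimension two open and show that several lattice facts fail on general graphs.

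Our main contributions are as follows.

1. We give an online test that controls the FDR for every configuration of hypotheses (Theorem 2). In Gaussian noise it attains the exact discovery threshold on every sequence of networks (Theorem 4).
2. We bound this threshold from both sides by one spectral quantity, on all networks of polynomial growth, with the optimal ratio $D/2$ (Theorems 3 and 4). The proof passes from second to fractional moments by hypercontractivity, and replaces translation invariance by an entropy argument.
3. We deduce that arbitrarily weak sources can be discovered on every network of quadratic growth (Corollary 1). BH and bandlimited thresholding fail for arbitrarily strong ones (Proposition 1).

Section II sets up the model, Section III states the results, Section IV evaluates them on examples, and Section V concludes. Proofs are in the appendices.

*Notation:* $\mathrm{KL}$ is relative entropy and $H$ is entropy, in nats. We write $\mathbf 1$ for the all-ones vector, $\odot$ for the entrywise product, and $1\vee x=\max(1,x)$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_r$ is an $L^r$ norm under a probability measure.

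## II. Statistical Model

### A. Problem formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $N$ vertices, graph distance $d$ and balls $\mathcal B(v,r)$. Its shift operator $\mathbf S$ is a symmetric stochastic matrix with $\mathbf S(u,v)=0$ whenever $d(u,v)>1$. An example is $\mathbf I-\eta\mathbf L$, where $\mathbf L$ is the Laplacian and $1/\eta$ is at least the maximum degree.

The source $(X_t)_{t\ge0}$ is a Markov chain with transition matrix $\mathbf S$ and uniform initial vertex. There is one hypothesis for each $(v,t)\in\mathcal V\times\{1,\dots,T\}$, and the alternative region is $\{(X_t,t):1\le t\le T\}$. Given $X$, the $p$-values $p_{v,t}$ are independent. They have density $f$ on the alternative region and are uniform elsewhere. We write $\mathbf p_t=(p_{v,t})_v$.

Let $\mathbb P$ be the resulting law of the $p$-values, and $\mathbb Q$ the law under which they are all independent and uniform. The *information rate* is
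$$\iota=T^{-1}\mathrm{KL}(\mathbb P\,\|\,\mathbb Q).$$

A detection strategy, possibly randomized, makes $R$ rejections, of which $R^+$ are correct and $R^-$ are false. With $0/0=0$, set
$$\mathrm{FDR}=\mathbb E\frac{R^-}{1\vee R},\qquad \mathrm{mFDR}=\frac{\mathbb ER^-}{\mathbb ER},\qquad \mathrm{pow}=\frac{\mathbb ER^+}{T}.$$

We consider a sequence of networks and horizons $(\mathcal G,\mathbf S,T)$ with $f$ fixed. Unmarked limits are taken along this sequence. A sequence of strategies *succeeds at level* $\alpha\in(0,1)$ if
$$\limsup\mathrm{mFDR}\le\alpha\quad\text{and}\quad\liminf\mathrm{pow}>0 .$$
The marginal FDR is the constraint in the oracle problem of [1]. It excludes the strategy that rejects everything with probability $\alpha$, which has $\mathrm{FDR}\le\alpha=\mathrm{pow}$ without using the data. Our bounds cover the FDR as well.

**Assumption 1.** The density $f$ is positive and non-increasing on $(0,1)$, and $\chi^2:=\int f^2-1<\infty$. Its distribution function $F$, extended by $1$ beyond $1$, satisfies $J(x):=\int_0^x\mathrm du/F(u)<\infty$.

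The last condition implies that $f$ is not uniform. We also measure signal strength in a second way. For $\theta\in(0,1]$, let $\kappa(\theta)$ be the largest $\kappa$ such that
$$\|x_0+x_1(f-1)\|_{1+\theta}^2\ge x_0^2+\kappa x_1^2\qquad\text{for all }x_0,x_1\in\mathbb R.\tag{1}$$
Then $\kappa(1)=\chi^2$, and $\kappa(\theta)\ge\theta\|f-1\|_{1+\theta}^2>0$ (Appendix A).

**Example 1.** In the *Gaussian model*, each sensor reads standard normal noise, plus $\mu>0$ where the source is, and reports a one-sided $p$-value. Then
$$\chi^2=e^{\mu^2}-1,\qquad\kappa(\theta)\ge e^{\theta\mu^2}-1.\tag{2}$$
For two-sided $p$-values, (2) holds with $\cosh$ in place of the exponential. Both models satisfy Assumption 1, as does $f(p)=\beta p^{\beta-1}$ with $1/2<\beta<1$.

### B. The collision operator

Define the symmetric nonnegative matrix
$$\mathbf M_n=\sum_{s=1}^n\mathbf S^s\odot\mathbf S^s .$$
The entry $\mathbf M_n(u,v)$ is the expected number of meetings at $v$, within $n$ steps, of two independent walks started at $u$. Row sums are at most $n$.

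**Assumption 2.** We have $T/\ln(2N)\to\infty$, and the limits $m_{n,j}=\lim N^{-1}\mathbf 1^\top\mathbf M_n^j\mathbf 1$ exist for all $n,j\ge1$.

These limits always exist along a subsequence. The *collision radius* is
$$\sigma=\sup_{n,j\ge1}m_{n,j}^{1/j}\in[0,\infty].$$
It is a spectral radius of the collision operator that ignores vanishing fractions of the network. If the empirical eigenvalue distribution of $\mathbf S$ converges to $\varrho$, taking $j=1$ gives
$$\sigma\ge\int\frac{\lambda^2}{1-\lambda^2}\,\varrho(\mathrm d\lambda).\tag{3}$$
Equality holds when $\mathbf S$ is invariant under a transitive group, because $\mathbf M_n$ then has constant row sums.

**Assumption 3.** For some constants $C_0$ and $D\ge2$, every network in the sequence satisfies $N^{-1}\sum_v|\mathcal B(v,r)|\le C_0r^D$ for all $r\ge1$.

This holds for sensors in $\mathbb R^D$ with bounded density and bounded link length.

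## III. The Discovery Threshold

### A. Oracle bound

Let $\nu_t$ be the posterior law of $X_t$ given all the $p$-values. Put
$$\omega=\frac1T\sum_{t=1}^T\mathbb E\|\nu_t\|^2,\qquad\Psi=\mathbb E\frac{(R^+)^2}{T(1\vee R)}.$$
Thus $\Psi$ is the expected product of the precision and the recall of a strategy.

**Theorem 1.** Every strategy satisfies
$$\max\{\mathrm{pow}-\mathrm{FDR},\ \mathrm{pow}\cdot(1-\mathrm{mFDR})\}\le\Psi\le\sqrt\omega .$$

If $\omega\to0$, then no strategy succeeds at any level, and none improves asymptotically on the data-free strategy above.

### B. Testing procedure

Choose a working shift operator $\tilde{\mathbf S}$ and a positive, finite, square-integrable working density $\tilde f$. Start from $\mathbf w_1=\mathbf 1/N$. Let $R_{t-1}$ be the number of rejections made before instance $t$. At instance $t$, the *graph filter test* does the following:
$$\text{reject }(v,t)\text{ if }\ p_{v,t}\le\frac{\alpha\,w_t(v)(1+R_{t-1})}{T},\qquad
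\mathbf w_{t+1}=\tilde{\mathbf S}\,\frac{\mathbf w_t\odot\tilde f(\mathbf p_t)}{\mathbf w_t^\top\tilde f(\mathbf p_t)}.\tag{4}$$
The rule is a weighted form of the LOND procedure [17], with the hidden Markov prediction filter as weights. It costs $O(N+|\mathcal E|)$ operations per instance. Its model mismatch is
$$\Delta=\mathrm{KL}(f\|\tilde f)+N^{-1}\textstyle\sum_u\mathrm{KL}\big(\mathbf S(u,\cdot)\,\|\,\tilde{\mathbf S}(u,\cdot)\big).$$

**Theorem 2.**

(i) Consider any fixed null region and any joint law under which each null $p$-value satisfies $\Pr(p_{v,t}\le x\mid\mathbf p_1,\dots,\mathbf p_{t-1})\le x$. Then the test (4) has $\mathrm{FDR}\le\alpha$ and $\mathbb ER^-\le\alpha(1+\mathbb ER)$.

(ii) In the model of Section II, under Assumption 1, suppose that $\varepsilon:=(\iota-\Delta)/(2\int f\tilde f)>0$. Then
$$\mathrm{pow}\ge\frac{J^{-1}(\alpha\varepsilon^2)}{\alpha\varepsilon}>0 .$$

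Part (i) allows arbitrary dependence between sensors at the same instance. Together, the two parts show that the test succeeds at every level whenever $\liminf(\iota-\Delta)>0$ with $\tilde f$ fixed. From now on we take $(\tilde{\mathbf S},\tilde f)=(\mathbf S,f)$, so that $\Delta=0$.

### C. Spectral bounds

**Theorem 3.** Suppose Assumptions 1 and 2 hold.

(i) If $\chi^2\sigma<1$, then $\omega\to0$, and no strategy succeeds at any level.

(ii) If Assumption 3 holds and $\kappa(\theta)\sigma>1$ for some $0<\theta<2/D$, then $\liminf\iota>0$, and the graph filter test succeeds at every level.

In particular, under polynomial growth, every $f$ satisfying Assumption 1 can be discovered if and only if $\sigma=\infty$. The Gaussian model admits a more precise statement.

**Theorem 4.** Consider the Gaussian model under Assumption 2.

(i) There is $\mu_c\in[0,\infty]$ with the following properties. For $\mu<\mu_c$, no strategy succeeds at any level. For $\mu>\mu_c$, we have $\liminf\iota>0$, and the graph filter test succeeds at every level.

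(ii) Under Assumption 3,
$$\ln(1+1/\sigma)\le\mu_c^2\le\frac D2\ln(1+1/\sigma).\tag{5}$$

(iii) For each integer $D\ge3$, the factor $D/2$ cannot be lowered. Specifically, on $D$-dimensional tori of growing side, let the source stay put with probability $a\in(0,1)$, and otherwise move to a uniform vertex within $\ell^\infty$ distance $r_0$. As $r_0\to\infty$,
$$\mu_c^2\to D\ln(1/a),\qquad\ln(1+1/\sigma)\to2\ln(1/a).$$

By (i), working online and insisting on validity for every configuration cost nothing in the threshold. By (iii), no constant independent of the growth can serve in (5).

**Corollary 1.** Fix $C_0$, $\alpha$, and any $f$ satisfying Assumption 1. There is $c>0$ such that the graph filter test has $\mathrm{FDR}\le\alpha$ and $\mathrm{pow}\ge c$ on every network satisfying Assumption 3 with $D=2$, for every shift operator and every $T\ge c^{-1}\ln(2N)$.

Irregularity can remove the threshold in higher dimensions too.

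**Corollary 2.** Let $\mathbf S=\mathbf I-\eta\mathbf L$ with $\eta>0$ fixed, and let Assumptions 2 and 3 hold. Suppose that, for each $n$, a non-vanishing fraction of the vertices have only vertices of degree two within distance $n$. Then $\sigma=\infty$ and $\mu_c=0$.

Such chains occur in supercritical percolation clusters [16]. For the simple walk on those clusters, the polymer free energy under pure noise can nevertheless vanish at small positive amplitudes [18]. This is why we work with the rate $\iota$, which is computed with the source present.

**Remark 1.** The positive results extend to several transmitters with footprints. It suffices that the alternative region contains the trajectory and has at most $k$ vertices per instance, with conditionally independent $p$-values of density $f$ on it. Only the constants change (Appendix B).

### D. Comparison with bandlimited thresholding

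Let $\mathcal L$ be a $K$-dimensional linear space of signals on the joint domain. An *$\mathcal L$-rule* rejects the set $\{p_{v,t}\le\varphi(\gamma(v,t))\}$, where $\gamma\in\mathcal L$ and the monotone function $\varphi$ may depend on the data in any way.

BH is an $\mathcal L$-rule. So is MHT-GGSP as implemented in [1], with $K=K_1K_2$, because its estimated local FDR is $p^{1-\beta}$ with $\beta$ the logistic transform of a bandlimited signal.

**Proposition 1.** Suppose that $\lim_{s\to\infty}\limsup\max_{u,v}\mathbf S^s(u,v)=0$, as for the simple walk on growing tori. If $K\ge1$ and $K\ln(NT)=o(T)$, then every sequence of $\mathcal L$-rules has $\Psi\to0$, whatever $f$ is.

This does not conflict with the theorems of [1], which assume a bandlimited truth. It shows that a moving source requires a bandwidth of order at least $T/\ln(NT)$.

## IV. Numerical Examples

Table I evaluates the results; no simulation is involved. The first three rows use the simple random walk. For the cubic torus, the integral in (3) is Watson's constant $1.5164$ minus one. The last column is the SNR that appears in the detection guarantee of [9].

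**Table I.** Discovery thresholds in the Gaussian model.

| Network | $\sigma$ | $\mu_c^2$ | Twice the entropy rate |
|---|---|---|---|
| Cycle | $\infty$ | $0$ | $1.39$ |
| Square torus | $\infty$ | $0$ | $2.77$ |
| Cubic torus | $0.516$ | in $[1.07,\,1.62]$ | $3.58$ |
| Theorem 4(iii), $D=3$, $a=0.9$, $r_0\to\infty$ | $4.26$ | $0.316$ | $\infty$ |

For any network with $D=3$, the two sides of (5) differ by $10\log_{10}1.5<1.8$ dB.

## V. Conclusion

On networks of polynomial growth, the signal strength needed to discover a moving source is governed by the collision radius of the shift operator, and it stays bounded as the network grows. A causal graph filter with finite-sample FDR control attains the threshold.

Our results separate zero from positive limiting power. The guaranteed power can be very small for weak sources, and its true order near the threshold remains open. So does the extension to asynchronous sampling and correlated fading.

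## Appendix A: Preliminaries

We use standard properties of relative entropy and standard concentration inequalities [19], together with three further results.

- **Carne–Varopoulos bound** [20]. $\mathbf S^s(u,v)\le2e^{-d(u,v)^2/(2s)}$.
- **Ricard–Xu inequality** [21]. $\|Y\|_{1+\theta}^2\ge(\mathbb EY)^2+\theta\|Y-\mathbb EY\|_{1+\theta}^2$ for $0<\theta\le1$.
- **Nelson's inequality** [22]. For independent standard normals $Z,Z'$ and $g_\theta(z)=\mathbb Eg(\sqrt\theta z+\sqrt{1-\theta}Z')$, we have $\|g_\theta(Z)\|_2\le\|g(Z)\|_{1+\theta}$.

Under Assumption 3, summing the first bound over $\mathcal B(u,s)$ gives
$$\mathbb E\exp\big(d(X_t,X_{t+s})^2/(2s)\big)\le2C_0s^D.\tag{6}$$
The second gives $\kappa(\theta)\ge\theta\|f-1\|_{1+\theta}^2$.

In the Gaussian model, $f(p)=e^{\mu z-\mu^2/2}$ as a function of the reading $z$. For two-sided $p$-values it is $e^{-\mu^2/2}\cosh\mu z$. In both cases the map $g\mapsto g_\theta$ replaces $\mu$ by $\sqrt\theta\mu$, so Nelson's inequality gives (2). In the variable $z$, the integrand of $J$ is $O(ze^{-\mu z})$ as $z\to\infty$, so $J$ is finite.

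Let $\mathbb P_v$ be the law of a block of $n$ instances when $X_0=v$, and let $\mathbb E_v$ be its expectation. Its density with respect to $\mathbb Q$ is
$$W_n(v)=\mathbb E'_v\prod_{s=1}^nf(p_{X'_s,s})=\sum_{I}c_I\prod_{i\in I}\xi_i,\qquad\xi_i=f(p_i)-1 .$$
Here $\mathbb E'_v$ averages over an independent walk $X'$ started at $v$. The sum runs over sets $I$ of vertex-time pairs, and $c_I$ is the probability that $X'$ visits all of $I$.

With $s_0=0$ and $v_0=v$, put
$$g_j(v,n)=\sum_{|I|=j}c_I^2=\sum_{0<s_1<\dots<s_j\le n}\ \sum_{v_1,\dots,v_j}\ \prod_{i=1}^j\mathbf S^{s_i-s_{i-1}}(v_{i-1},v_i)^2 .$$
The quantity $(\mathbf M_n^j\mathbf 1)(v)$ is the same sum with each gap $s_i-s_{i-1}$ ranging over $1,\dots,n$. Hence
$$g_j(v,n)\le(\mathbf M_n^j\mathbf 1)(v)\le g_j(v,jn).\tag{7}$$

**Lemma A.1.** Under $\mathbb Q$, $\ \|W_n(v)\|_{1+\theta}^2\ge\sum_j\kappa(\theta)^jg_j(v,n)$.

*Proof.* This is the usual tensorization of hypercontractivity. Let $r=1+\theta$ and $\kappa=\kappa(\theta)$. We show that $\|Y\|_r^2\ge\sum_I\kappa^{|I|}c_I^2$ for every multilinear polynomial $Y$ in the $\xi_i$ with coefficients $c_I$, by induction on the number of variables.

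Write $Y=Y_0+\xi Y_1$, where $Y_0,Y_1$ do not involve the last variable $\xi$. Apply (1) conditionally on the other variables, and then the reverse Minkowski inequality for the exponent $r/2\le1$:
$$\|Y\|_r^2\ge\|Y_0^2+\kappa Y_1^2\|_{r/2}\ge\|Y_0\|_r^2+\kappa\|Y_1\|_r^2.$$
The induction hypothesis completes the proof. ∎

## Appendix B: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Since $R^+\le T$,
$$\frac{R^+}T-\frac{R^-}{1\vee R}\le\frac{R^+}T\Big(1-\frac{R^-}{1\vee R}\Big)=\frac{(R^+)^2}{T(1\vee R)}.$$
Thus $\mathrm{pow}-\mathrm{FDR}\le\Psi$. The Cauchy–Schwarz inequality gives $(\mathbb ER^+)^2\le T\Psi\,\mathbb ER$, which is the bound on $\mathrm{pow}\cdot(1-\mathrm{mFDR})$.

The variable inside $\Psi$ lies in $[0,1]$, so it is at most its square root. Condition on the data and on the rejection set $\mathcal R$, and apply Cauchy–Schwarz again:
$$\Psi\le\mathbb E\frac{\sum_{(v,t)\in\mathcal R}\nu_t(v)}{\sqrt{T(1\vee R)}}\le\mathbb E\Big(\frac1T\sum_t\|\nu_t\|^2\Big)^{1/2}\le\sqrt\omega.\qquad∎$$

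*Proof of Theorem 2.* (i) The threshold at instance $t$ depends only on earlier data, and a rejection at $t$ forces $R\ge1+R_{t-1}$. Therefore
$$\mathrm{FDR}\le\sum_{(v,t)\text{ null}}\mathbb E\frac{\mathbb I\{(v,t)\text{ rejected}\}}{1+R_{t-1}}\le\frac\alpha T\sum_{v,t}\mathbb Ew_t(v)=\alpha .$$
In the same way, $\mathbb ER^-\le(\alpha/T)\sum_t\mathbb E(1+R_{t-1})\le\alpha(1+\mathbb ER)$. In the model of Section II, these bounds apply conditionally on $X$.

(ii) The law $\tilde{\mathbb P}$ of the working model has density $\tilde Z=\prod_t\mathbf w_t^\top\tilde f(\mathbf p_t)$. The relative entropy between the two joint laws of trajectory and data is $T\Delta$. By data processing,
$$\mathbb E\ln\tilde Z=\mathrm{KL}(\mathbb P\|\mathbb Q)-\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})\ge T(\iota-\Delta).$$
Given $X$ and the earlier data, the $t$-th factor of $\tilde Z$ has mean at most $1+w_t(X_t)\int f\tilde f$. Since $\ln x\le x-1$, we obtain $\sum_t\mathbb Ew_t(X_t)\ge2\varepsilon T$. As the weights are at most one,
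$$\sum_t\Pr\big(w_t(X_t)\ge\varepsilon\big)\ge\varepsilon T.\tag{8}$$

Let $R_t^+$ count the correct rejections up to $t$, and let $\Phi(k)=\sum_{j=1}^k1/F(\alpha\varepsilon j/T)$. Condition again on $X$ and the earlier data. If $w_t(X_t)\ge\varepsilon$, then $(X_t,t)$ is rejected with probability at least $F(\alpha\varepsilon(1+R^+_{t-1})/T)$. In that case the conditional mean of $\Phi(R_t^+)-\Phi(R_{t-1}^+)$ is at least one. By (8), $\mathbb E\Phi(R^+)\ge\varepsilon T$.

Since $1/F$ is non-increasing, $\Phi(k)\le\frac T{\alpha\varepsilon}J(\alpha\varepsilon k/T)$ and $J$ is concave. Jensen's inequality gives $J(\alpha\varepsilon\,\mathrm{pow})\ge\alpha\varepsilon^2$. ∎

*Proof of Remark 1.* Because $f$ is non-increasing, additional alternatives make the $p$-values stochastically smaller and $\tilde Z$ stochastically larger. Hence $\mathbb E\ln\tilde Z\ge T\iota$ still holds. Repeat the proof of (ii), with $X_t$ replaced by the alternative vertex of largest weight and $\varepsilon$ by $\varepsilon/k$. Finally, divide by the number of alternatives, which is at most $kT$. ∎

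## Appendix C: Proof of Theorem 3

### A. Part (i)

Enlarge the experiment as follows. At each instance an independent coin with success probability $\epsilon$ is observed. On success we get a *second look*: a new vector of $p$-values, conditionally independent given $X$, with alternative density $f'$. Let $\iota'$ be the information rate of the enlarged experiment.

**Lemma C.1.** $\iota'\ge2\epsilon\zeta^2\omega$, where $\zeta=\int(f'-1)_+$.

*Proof.* Under the null law, the added observations are independent of the original data and of each other. Use the chain rule, and the superadditivity of relative entropy with respect to a product measure:
$$T\iota'\ge\epsilon\sum_t\mathbb E\,\mathrm{KL}(\Pi_t\,\|\,\mathrm{Unif}),$$
where $\Pi_t$ has density $\sum_v\nu_t(v)f'(p'_v)$.

Let $U=\{f'>1\}$ and $Y=4\zeta\sum_v\nu_t(v)(\mathbb I\{p'_v\in U\}-|U|)$. Under $\Pi_t$, the mean of $Y$ is $4\zeta^2\|\nu_t\|^2$. Under the uniform law, Hoeffding's lemma gives $\ln\mathbb Ee^Y\le2\zeta^2\|\nu_t\|^2$. The Donsker–Varadhan inequality yields $\mathrm{KL}(\Pi_t\|\mathrm{Unif})\ge2\zeta^2\|\nu_t\|^2$. ∎

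**Lemma C.2.** For every $n$, $\ T\iota\le\lceil T/n\rceil N^{-1}\sum_v\mathbb E_v\ln W_n(v)$. The same holds for the enlarged experiment.

*Proof.* Extend the horizon to a multiple of $n$, which can only increase the relative entropy, and apply the chain rule to blocks of length $n$. Given the earlier blocks, the next block has law $\sum_v\pi(v)\mathbb P_v$, where $\pi$ is the posterior of the current vertex. By convexity, its relative entropy is at most $\sum_v\pi(v)\mathbb E_v\ln W_n(v)$. Finally, $\mathbb E\pi(v)=1/N$. ∎

*Proof of (i).* Take $f'=f$, and choose $\epsilon>0$ so small that $\chi_\epsilon:=(1+\chi^2)(1+\epsilon\chi^2)-1$ satisfies $\chi_\epsilon\sigma<1$. In the enlarged experiment, for independent walks $X',X''$ started at $v$,
$$\mathbb E_vW_n(v)=\mathbb E_{\mathbb Q}W_n(v)^2=\mathbb E\prod_{s\le n}\big(1+\chi_\epsilon\mathbb I\{X'_s=X''_s\}\big)=\sum_{j=0}^n\chi_\epsilon^jg_j(v,n).\tag{9}$$
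Lemma C.2, Jensen's inequality and (7) give
$$\limsup\iota'\le\frac1n\ln\frac1{1-\chi_\epsilon\sigma}\qquad\text{for every }n.$$
Hence $\iota'\to0$, and $\omega\to0$ by Lemma C.1. Theorem 1 completes the proof. ∎

### B. Part (ii)

We first find rare events that carry strong evidence for the source. We then show that this evidence exceeds the cost of describing where and when the events occur. Write $\kappa=\kappa(\theta)$, and note that $\theta<2/D\le1$.

**Lemma C.3.** There are constants $c_1,c_2,c_3>0$ and an unbounded set of block lengths $\tau$ with the following property. For each such $\tau$ and every network far enough along the sequence, there exist $y\in[c_1\tau,c_2\tau]$, a set $\mathcal A\subset\mathcal V$ with $|\mathcal A|\ge c_3N/\tau$, and events $E_v$, $v\in\mathcal A$, on a block of length $\tau$, such that
$$\mathbb P_v(E_v)=e^{-\theta y},\qquad\mathbb Q(E_v)\le e^{-(1+\theta)y}.$$

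*Proof. Step 1: many vertices have many collisions.* Choose $1/\kappa<\sigma_0<\sigma_1<\sigma$. There are $n,j_0$ such that eventually $N^{-1}\mathbf 1^\top\mathbf M^{j_0}\mathbf 1\ge\sigma_1^{j_0}$, where $\mathbf M=\mathbf M_n$. Apply Hölder's inequality to the spectral measure of $\mathbf M$ at $\mathbf 1/\sqrt N$. It gives $N^{-1}\mathbf 1^\top\mathbf M^j\mathbf 1\ge\sigma_1^j$ for all even $j\ge j_0$.

The matrix $\mathbf M^j$ has at most $NC_0(jn)^D$ nonzero entries. By Cauchy–Schwarz,
$$\sigma_1^{2j}\le C_0(jn)^D\,N^{-1}\operatorname{tr}\mathbf M^{2j}.$$
Fix an even $j\ge j_0$ so large that this forces $N^{-1}\operatorname{tr}\mathbf M^k\ge2\sigma_0^k$, where $k=2j$. Since $\mathbf M^k(v,v)\le n^k$, the set
$$\mathcal A_0=\{v:\mathbf M^k(v,v)\ge\sigma_0^k\}$$
has at least $(\sigma_0/n)^kN$ elements.

*Step 2: a fractional moment grows.* Let $\tau=mkn$ with $m\in\mathbb N$. Let $v\in\mathcal A_0$ and $W=W_\tau(v)$. By (7) and nonnegativity,
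$$g_{mk}(v,\tau)\ge\mathbf M^k(v,v)^m\ge\sigma_0^{mk}.$$
Put $c_1=\ln(\kappa\sigma_0)/(4n)>0$. Lemma A.1 gives $\|W\|_{1+\theta}\ge e^{2c_1\tau}$, and so
$$\mathbb E_vW^\theta=\mathbb E_{\mathbb Q}W^{1+\theta}\ge e^{2c_1\tau}.\tag{10}$$

*Step 3: choice of a level.* Summing over integers $y$,
$$\mathbb E_vW^\theta\le e^{c_1\tau+1}+e\sum_{y\ge c_1\tau}e^{\theta y}\,\mathbb P_v(W\ge e^y).$$
By Markov's inequality and (9) with $\epsilon=0$, we have $\mathbb P_v(W\ge e^y)\le e^{-y}(1+\chi^2)^\tau$. Put $c_2=c_1+\ln(1+\chi^2)/(1-\theta)$. The terms with $y>c_2\tau$ then sum to at most a constant.

If every remaining term were below one, the right side would be $e^{c_1\tau+1}+O(\tau)$. This contradicts (10) for large $\tau$. So each $v\in\mathcal A_0$ has an integer $y\in[c_1\tau,c_2\tau]$ with $\mathbb P_v(W\ge e^y)\ge e^{-\theta y}$.

One value of $y$ serves a subset $\mathcal A$ of size at least $|\mathcal A_0|/(c_2\tau)$. Since $\mathbb P_v$ has no atoms, we can choose $E_v\subset\{W\ge e^y\}$ with probability exactly $e^{-\theta y}$. Then $\mathbb Q(E_v)\le e^{-y}\mathbb P_v(E_v)$. ∎

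Cut time into $b=\lfloor T/\tau\rfloor$ blocks. For $0\le i<b$, block $i$ consists of the instances $i\tau+1,\dots,(i+1)\tau$ and has starting vertex $Y_i=X_{i\tau}$. Call it *marked* if $Y_i\in\mathcal A$ and its data lie in $E_{Y_i}$.

Each block is marked with probability
$$\rho=e^{-\theta y}|\mathcal A|/N,$$
and given that it is marked, $Y_i$ is uniform on $\mathcal A$. Let $G$ be the list of marked blocks and their starting vertices. Fix $D'>D$ with $\theta D'<2$. Below, implied constants depend neither on $\tau$ nor on the network.

**Lemma C.4.** $H(G)\le\ln N+b\rho\,\big[(1+D'/2)\,\theta y+O(\ln\tau)\big]$.

*Proof.* Put $\ell=\tau/\rho$. Both $\ln(1/\rho)$ and $\ln\ell$ equal $\theta y+O(\ln\tau)$. The set of marked blocks has entropy at most
$$b\rho\ln(e/\rho)=b\rho\,[\theta y+O(\ln\tau)].\tag{11}$$

Given this set, encode the first starting vertex by the uniform law. Encode each later one from its predecessor by the kernel
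$$\Gamma(u,v)=\frac{(1+d(u,v))^{-D'}}{z(u)},\qquad z(u)=\sum_v(1+d(u,v))^{-D'}\ge1 .$$
Splitting distances dyadically and using Assumption 3 gives $N^{-1}\sum_uz(u)=O(1)$. By Jensen's inequality on $\mathcal A$,
$$\mathbb E\sum_{i\text{ marked}}\ln z(Y_i)\le b\rho\,\ln\frac{\sum_uz(u)}{|\mathcal A|}=b\rho\,O(\ln\tau).\tag{12}$$

For a pair of blocks $i<i'$, let $s=(i'-i)\tau$, $r=d(Y_i,Y_{i'})$ and $U=e^{r^2/(2s)}s^{-D-2}$. For a function $x$ of the pair, define
$$\langle x\rangle=\frac1{b\rho}\,\mathbb E\sum_{\text{consecutive marked pairs}}x .$$
The gaps add up to at most $b\tau$, so $\langle1\rangle\le1$ and $\langle s\rangle\le\ell$. Summing (6) over *all* pairs of blocks gives $\langle U\rangle\le4C_0/\rho\le4C_0\ell$.

If $x>0$ and $\langle x\rangle\le A$ with $A\ge1$, the inequality $\ln x\le\ln A+x/A$ gives $\langle\ln x\rangle\le\ln A+1$. Hence $\langle\ln s\rangle\le\ln\ell+1$, and
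$$\langle r^2/s\rangle=2\langle\ln U\rangle+2(D+2)\langle\ln s\rangle=O(\ln\ell)=O(\tau).$$
Since $(1+r)^2\le2s(1+r^2/s)$, the same device yields
$$\langle\ln(1+r)\rangle\le\tfrac12\ln\ell+O(\ln\tau)=\tfrac12\theta y+O(\ln\tau).\tag{13}$$

By Gibbs' inequality, the entropy of the starting vertices given the marked set is at most their expected code length, which is at most
$$\ln N+b\rho D'\langle\ln(1+r)\rangle+\mathbb E\sum_{i\text{ marked}}\ln z(Y_i).$$
Combining this with (11)–(13) proves the lemma. ∎

*Proof of (ii).* Given $G$, the data lie in the intersection of the events $E_{Y_i}$ over the marked blocks. Blocks are independent under $\mathbb Q$. A law supported on an event $E$ has relative entropy at least $-\ln\mathbb Q(E)$. Therefore
$$\mathbb E\,\mathrm{KL}\big(\mathbb P(\cdot\mid G)\,\|\,\mathbb Q\big)\ge b\rho(1+\theta)y .$$
The left side equals $\mathrm{KL}(\mathbb P\|\mathbb Q)$ plus the mutual information between $G$ and the data, which is at most $H(G)$. By Lemma C.4,
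$$T\iota\ge b\rho\,\big[(1-\theta D'/2)\,y-O(\ln\tau)\big]-\ln N .$$
Since $y\ge c_1\tau$ and $\theta D'<2$, we can fix $\tau$ so that the bracket is at least one. For this $\tau$, we have $\rho\ge c_3e^{-c_2\tau}/\tau$ along the sequence. Also $b/T\to1/\tau$ and $(\ln N)/T\to0$. Hence $\liminf\iota>0$.

Theorem 2(ii) now gives $\liminf\mathrm{pow}>0$. In particular $\mathbb ER\to\infty$, so Theorem 2(i) gives $\limsup\mathrm{mFDR}\le\alpha$. ∎

## Appendix D: Proof of Theorem 4

(i) Let $\mu_c$ be the infimum of the amplitudes at which some sequence of strategies succeeds at some level. The first claim holds by definition.

For $\mu>\mu_c$, choose such an amplitude $\mu_1<\mu$. Theorem 1 gives $\liminf\omega>0$ at $\mu_1$. Add a second look with $\epsilon=1$ and amplitude $\mu_2=(\mu^2-\mu_1^2)^{1/2}$. For the two readings $z,z'$, the statistic $(\mu_1z+\mu_2z')/\mu$ is sufficient and follows the Gaussian model of amplitude $\mu$. So $\iota'$ equals the information rate at $\mu$, and Lemma C.1 shows that its lower limit is positive. Theorem 2 then applies.

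(ii) This follows from Theorem 3 and (2), on letting $\theta\uparrow2/D$.

(iii) Join vertices within $\ell^\infty$ distance $r_0$, so that Assumption 3 holds. For fixed $n$ and a large torus, all quantities on a block of length $n$ equal those on $\mathbb Z^D$.

We have $\sigma\ge\sum_{s\ge1}a^{2s}$, so $\ln(1+1/\sigma)\le2\ln(1/a)$. In view of (5), both limits follow once $\liminf_{r_0\to\infty}\mu_c^2\ge D\ln(1/a)$. By (i), it suffices to show that $\iota\to0$ whenever $\mu^2<D\ln(1/a)$ and $r_0$ is large.

Choose $\theta\in(2/D,1)$ with $\theta\mu^2/2<\ln(1/a)$. Then
$$\Lambda:=\int f^{1+\theta}=e^{\mu^2\theta(1+\theta)/2}\quad\text{satisfies}\quad\Lambda a^{1+\theta}<1 .$$
By Lemma C.2 and Jensen's inequality, it is enough to prove $\sup_n\mathbb E_0W_n(0)^\theta<\infty$.

Let $X'$ be an independent walk from $0$, and let $\mathcal C=\{1\le s\le n:X'_s=X_s\}$. Average the null $p$-values inside the concave power, and then use the subadditivity of $x\mapsto x^\theta$:
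$$\mathbb E_0W_n(0)^\theta\le\mathbb E_0\Big(\sum_I\Pr(\mathcal C=I\mid X)\prod_{s\in I}f(p_{X_s,s})\Big)^\theta\le\sum_I\Lambda^{|I|}\,\mathbb E_0\big[\Pr(\mathcal C=I\mid X)^\theta\big].$$
Let $k_s$ be the probability, given $X$, that the first meeting occurs at time $s$. By the Markov property, $\Pr(\mathcal C=I\mid X)$ is at most a product of shifted copies of such probabilities, one for each gap of $I$. These factors depend on disjoint increments of $X$, so they are independent. Thus
$$\mathbb E_0W_n(0)^\theta\le\sum_{j\ge0}\Big(\Lambda\sum_{s\ge1}\mathbb Ek_s^\theta\Big)^j.\tag{14}$$

Now let $r_0\to\infty$, and put $V=(2r_0+1)^D$.

- For $s=1$, $\mathbb Ek_1^\theta=\sum_v\mathbf S(0,v)^{1+\theta}\to a^{1+\theta}$.
- For $s\ge2$, walks at different vertices meet in the next step with probability at most $1/V$. Hence $\mathbb Ek_s^\theta\le V^{-\theta}\to0$.
- After $m$ jumps the coordinates are independent, and each has atoms of size $O((1+m)^{-1/2})$, uniformly in $r_0$, by the Kolmogorov–Rogozin inequality [23]. The number of jumps is binomial with parameters $s$ and $1-a$. So $k_s\le\max_v\mathbf S^s(0,v)\le Cs^{-D/2}$, with $C$ depending only on $a$ and $D$.

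Since $\theta D/2>1$, dominated convergence gives $\sum_s\mathbb Ek_s^\theta\to a^{1+\theta}$. The series (14) therefore converges for large $r_0$. ∎

## Appendix E: Proofs of the Corollaries and Proposition 1

*Proof of Corollary 1.* Let $r^2=2s\ln(4C_0s^2)$. By (6), $\Pr(d(X_0,X_s)\le r)\ge1/2$. By Cauchy–Schwarz,
$$\tfrac14\le C_0r^2\,N^{-1}\sum_{u,v}\mathbf S^s(u,v)^2 .$$
Hence $m_{n,1}\ge\sum_{s\le n}[8C_0s\ln(4C_0s^2)]^{-1}$, which diverges with $n$. So $\sigma=\infty$ for every sequence of such networks satisfying Assumption 2.

If no $c$ existed, there would be a sequence with $T/\ln(2N)\to\infty$ and $\mathrm{pow}\to0$. A subsequence satisfies Assumption 2. Since $\kappa(1/2)>0$, this contradicts Theorem 3(ii). ∎

*Proof of Corollary 2.* At a vertex $v$ of the stated kind, and for $2s\le n$, $\mathbf S^{2s}(v,v)$ is at least the return probability of the same walk on $\mathbb Z$. That probability is at least $cs^{-1/2}$. Thus $\mathbf M_n(v,v)\ge c'\ln n$ for $n\ge2$.

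Also $(\mathbf M_n^j\mathbf 1)(v)\ge\mathbf M_n(v,v)^j$. So $m_{n,j}\ge\delta_n(c'\ln n)^j$, where $\delta_n>0$ does not depend on $j$. Take $j$-th roots, and let $j\to\infty$ and then $n\to\infty$. This gives $\sigma=\infty$, and (5) gives $\mu_c=0$. ∎

*Proof of Proposition 1.* Let $\mathcal F$ be the family of sets $\{\gamma\ge c\}$ with $\gamma\in\mathcal L$ and $c\in\mathbb R$. Its VC dimension is at most $K+1$, so $|\mathcal F|\le(NT+1)^{K+1}=e^{o(T)}$ [24, Ch. 13]. Because the domain is finite, $\mathcal F$ contains every set $\{\varphi(\gamma)\ge x\}$.

Fix $\epsilon\in(0,1)$. Choose $x\in(0,1)$ with $F(x)\le\epsilon$, and put $L=1+2/(x\epsilon)$. The following events have probability tending to one.

1. At most $2\epsilon T$ alternative $p$-values are at most $x$. This is the law of large numbers.
2. Every $A\in\mathcal F$ with $|A|>LT$ contains at least $T/\epsilon$ $p$-values that are at most $x$. Indeed, $A$ contains at least $(L-1)T$ nulls, so Chernoff's bound and a union bound apply.
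3. Every $A\in\mathcal F$ with $|A|\le LT$ contains at most $3\epsilon T$ alternatives.

To verify the third event, note that at most $\epsilon T$ time slices of $A$ have more than $L/\epsilon$ vertices. Fix $s$ such that eventually $\max\mathbf S^s\le\epsilon^2/L$. For any other slice at a time $t\ge s$, the probability that it contains $X_t$, given the trajectory up to $t-s$, is at most $\epsilon$. Apply Azuma's inequality on each residue class modulo $s$. For large $T$, more than $2\epsilon T$ such visits have probability at most $se^{-cT}$, and a union bound over $\mathcal F$ applies.

On these events, take $A=\{\varphi(\gamma)\ge x\}$. If $|A|>LT$, then $R\ge T/\epsilon$. Otherwise $R^+\le5\epsilon T$. In both cases $(R^+)^2/(T(1\vee R))\le5\epsilon$. Hence $\limsup\Psi\le5\epsilon$ for every $\epsilon$. ∎
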